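# Cache-aided Multiuser Private Information Retrieval with Public Groups and Uncoded Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided multiuser private information retrieval (MuPIR), $K_{\rm u}$ users with caches of size $M$ retrieve messages from $N$ databases that store $K$ messages. The usual privacy constraint hides both which messages are requested and which users request the same one. This paper separates the two. After an uncoded prefetching phase, the users form $m$ groups that are known to the databases, and each group makes one private request. We find two exact thresholds in the limit of many users. For $m\ge K$ and $M<K$, the optimal load equals that of coded caching without privacy if and only if $M\le K(1-N^{-1/(m-1)})$. For $K=2$ and $m\ge2$, linear schemes serve all users at the load of a single private user if and only if $M\ge 2(1-N^{1-m})$. For $K=m=2$ the thresholds meet, and the optimal load over all delivery schemes, linear or not, is the maximum of the coded caching load and the single-user load.

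## I. Introduction

Private information retrieval (PIR) [1] allows a user to download one of $K$ messages from $N$ replicated databases without revealing its choice to any of them. Sun and Jafar found the capacity [2]. Tandon [3] showed that a cache known to the databases multiplies the optimal load by the uncached fraction $q\triangleq1-M/K$. For two messages this gives
$$R_{\rm SU}(M)\triangleq q(1+1/N).$$
Coded caching [4] serves many users over a shared link without privacy. Under uncoded prefetching, its optimal load [5] tends to
$$R_{\rm C}(M)\triangleq q+q^2+\cdots+q^K$$
as the number of users grows. This is the load of decentralized caching [6].

Cache-aided MuPIR [7] combines the two problems. The product design of [7] is order optimal. Later schemes reduce its subpacketization [8], or its load for small caches under a modified placement phase [9]. For two messages, Zhang, Wan, Sun, Ji and Caire [10] improved on the product design with a new uncoded prefetching. Their scheme meets the coded caching bound at small memory when $K_{\rm u}\le3$. It meets $R_{\rm SU}$ when $2-M\le 2N/(K_{\rm u}(N-1)+1)$, so in that range the additional users cost nothing.

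This range vanishes as $K_{\rm u}$ grows. With two messages, however, nearly all users repeat someone else's request, and almost all of the hidden information describes who agrees with whom. Is the cost of privacy governed by the number of users, or by the number of separate requests that must be hidden?

To answer this, we let the users form $m$ public groups, each with one private request. The groups form after prefetching, so the members of a group have different caches. The choice $m\ge K_{\rm u}$ is the original problem. The choice $m=K$ allows a weaker guarantee, in which only the identities of the requested messages are hidden. For fixed $m\ge K$, we show that $R_{\rm C}$ is achievable on a memory range that does not depend on $K_{\rm u}$. For $K=2$, the same is true of $R_{\rm SU}$. We determine both ranges in the limit of many users, the second one for linear schemes.

The closest earlier model is the distinct-demand problem of [7], solved there for $K=K_{\rm u}=N=2$. Hiding individual requests while leaking their correlations was proposed in [11], for a single server and a trusted agent with secret side information. We are not aware of earlier results on the model studied here. Our schemes use three known ideas: the pattern of $N+1$ answers in [7], [10], masking with symbols downloaded from the other databases [2], [12], and alignment by shifting an index over a large set [13]. The new ingredients are tensor encodings that make all the different caches of a group behave as one, and the matching converses.

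*Notation convention:* $[n]\triangleq\{1,\dots,n\}$. The vector $\mathbf 1_{\mathcal S}$ is the indicator of a set $\mathcal S$, and $\mathbf 1_k\triangleq\mathbf 1_{\{k\}}$. The matrix $[A;B]$ is $A$ stacked on $B$. Throughout, $q=1-M/K$ and $K,N,m\ge2$.

## II. Problem Formulation

Each of $N$ non-colluding databases (DBs) stores independent uniform messages $W_1,\dots,W_K$ of $L$ bits. In the prefetching phase, user $u\in[K_{\rm u}]$ copies at most $ML$ library bits into its cache $Z_u$. The placement is known to everyone.

A *grouping* $\mathcal G=(\mathcal G_1,\dots,\mathcal G_m)$ is then announced. It is a partition of the users in which some parts may be empty. All users in $\mathcal G_j$ request $W_{\theta_j}$, where $\boldsymbol\theta\in[K]^m$. The users jointly generate queries $Q_{1:N}$, independently of the messages. DB $n$ broadcasts an answer $A_n$ that is a function of $\mathcal G$, $Q_n$ and $W_{1:K}$. For every $\mathcal G$ we require:

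- *Decodability:* $H(W_{\theta_j}\mid Q_{1:N},A_{1:N},Z_u)=0$ for all $\boldsymbol\theta$, $j$ and $u\in\mathcal G_j$.
- *Privacy:* for each $n$, the distribution of $Q_n$ does not depend on $\boldsymbol\theta$.

The *load* is
$$R\triangleq\max_{\mathcal G}\frac1L\sum_{n=1}^N H(A_n\mid Q_n).$$
By privacy it does not depend on $\boldsymbol\theta$. Our schemes have answers of fixed length, so the results also hold if the load counts transmitted bits.

Let $R^\star_{K_{\rm u}}(M)$ be the infimum of the load over all schemes and all $L$. It is nondecreasing in $K_{\rm u}$, and we denote its limit by $R^\star(M)$. A scheme is *linear* if, for every query, the answer is an $\mathbb F_2$-linear function of the library. The corresponding quantities for linear schemes are $R^{\rm lin}_{K_{\rm u}}(M)$ and $R^{\rm lin}(M)$.

## III. Main Results

**Theorem 1.** Let $m\ge K$ and $0\le M<K$.

1. If $M\le K(1-N^{-1/(m-1)})$, then $R^{\rm lin}_{K_{\rm u}}(M)\le R_{\rm C}(M)$ for every $K_{\rm u}$, and $R^\star(M)=R_{\rm C}(M)$.
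2. Otherwise, $R^\star(M)>R_{\rm C}(M)$.

*Proof:* The scheme is in Section V-C and the converse is in Appendix A. ∎

**Theorem 2.** Let $K=2$ and $0\le M\le2$.

1. If $M\ge2(1-N^{1-m})$, then $R^\star_{K_{\rm u}}(M)=R^{\rm lin}_{K_{\rm u}}(M)=R_{\rm SU}(M)$ for every $K_{\rm u}$.
2. Otherwise, $R^{\rm lin}(M)>R_{\rm SU}(M)$.

*Proof:* The scheme is in Section V-B. The lower bound $R_{\rm SU}$ is due to [3] and is recalled in (8). Part 2 is proved in Appendix B. ∎

If the groups were known before prefetching, all members of a group could store the same bits. The scheme of [10] with $m$ users would then attain $R_{\rm SU}$ for $2-M\le 2N/(m(N-1)+1)$. By Theorem 2, forming the groups later makes this range exponentially small in $m$ for linear schemes with many users.

**Corollary 1 (Exact trade-off for two groups).** For $K=m=2$ and all $M\in[0,2]$,
$$R^\star(M)=q+q\max\{q,1/N\}=\max\{R_{\rm C}(M),R_{\rm SU}(M)\}.$$
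For finite $K_{\rm u}\ge2$, this expression equals $R^\star_{K_{\rm u}}(M)$ when $M\ge2-2/N$. Otherwise it exceeds $R^\star_{K_{\rm u}}(M)$ by at most $1/(4(K_{\rm u}-1))$.

*Proof:* Both thresholds equal $2-2/N$, so the first parts of the two theorems cover every $M$. The bound for finite $K_{\rm u}$ is (9). ∎

**Corollary 2 (Hiding only the identities).** Suppose each user makes its own request. Let the distribution of each query depend on which users have equal requests, but on nothing else, and take the worst-case load. Then Theorem 1 with $m=K$ and Corollary 1 hold for this problem.

*Proof:* Use the classes of equal requests as groups, ordered by their smallest members and padded with empty groups. For the converse, when $m=K$, Appendix A needs only groupings with $K$ nonempty groups and demand vectors that are permutations. ∎

Thus, for $M<K$ and many users, the identities can be hidden for free exactly when $M\le K(1-N^{-1/(K-1)})$. This threshold tends to $\ln N$ messages as $K\to\infty$. If the requests are independent and uniform, each DB still learns nothing about any single request.

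A scheme for the original problem is a scheme for every $m$. Letting $m$ grow in Theorem 1 shows that, with many users and full privacy, $R_{\rm C}$ is not attained for any $0<M<K$.

## IV. Example

**Example 1 (Achievability of $(1,3/4)$).** Let $K=m=N=2$ with any number of users, and call the messages $A$ and $B$.

*1) Cache placement:* We use the placement of Section V-A. Once the groups are known, each message can be arranged as an $\ell\times\ell$ matrix. Every user in $\mathcal G_1$ lacks half of the rows, and every user in $\mathcal G_2$ lacks half of the columns. Different users lack different halves.

*2) Private delivery:* Over a large field, choose $\frac\ell2\times\ell$ matrices $C_0,C_1$ such that $[C_0;C_1]$ is invertible and any $\ell/2$ columns of either matrix are independent. For $e_1,e_2\in\mathbb Z_2$, put
$$A[e_1,e_2]\triangleq C_{e_2}AC_{e_1}^{\rm T},$$
and likewise for $B$. Let $\boldsymbol\theta=(1,2)$, and draw uniform bits $f_1,f_2,g_1,g_2$. DB 2 sends $A[f_1,f_2]$ and $B[g_1,g_2]$. DB 1 sends $A[f_1+1,f_2]+B[g_1,g_2+1]$. For a general demand, the $j$-th index of the message requested by group $j$ is flipped at DB 1.

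*Decodability:* Take a user in $\mathcal G_1$, and let $A',B'$ be the rows that it lacks. Given its cache, $B[e_1,e_2]$ is equivalent to $B'C_{e_1}^{\rm T}$, whatever the value of $e_2$. The user therefore computes $B[g_1,g_2+1]$ from $B[g_1,g_2]$ and cancels it. It now has $A'C_0^{\rm T}$ and $A'C_1^{\rm T}$, which give $A'$. The argument for $\mathcal G_2$ is the transpose.

*Privacy:* Each DB sees four uniform bits.

*Performance:* Three blocks of size $L/4$ are sent, so $R=3/4$. For comparison, the load of the fully private scheme of [10] at $M=1$ tends to $3-3/\sqrt2\approx0.879$ as $K_{\rm u}\to\infty$. ◊

## V. General Achievable Schemes

We work over a sufficiently large field $\mathbb F$ of characteristic two. Finitely many full-rank conditions on the entries of some matrices can then be met simultaneously whenever each can be met separately, because a product of nonzero minors is a nonzero polynomial. When checking decodability at a user, we subtract the contribution of its cache, and so assume that its cached symbols are zero.

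### A. Cache placement

Let $q=\beta/\alpha$ with integers $0<\beta<\alpha$, and let $\ell=\alpha^{K_{\rm u}}$. Split each message into equal packets indexed by $y\in[\alpha]^{mK_{\rm u}}$. User $u$ caches the packets with $y_u>\beta$, so $M=K(1-q)$. This is a deterministic form of the placement in [6].

When the grouping is announced, divide the $mK_{\rm u}$ coordinates into $m$ sets of size $K_{\rm u}$, with $y_u$ in the $j$-th set whenever $u\in\mathcal G_j$. The packets are now indexed by $x=(x_1,\dots,x_m)\in[\ell]^m$. A user $u\in\mathcal G_j$ lacks exactly the packets with $x_j\in\mathcal E_u$, for some $\mathcal E_u\subset[\ell]$ of size $q\ell$.

### B. The scheme for Theorem 2

Take $\alpha=N^{m-1}$ and $\beta=1$, and let each packet be one symbol. A message is then an element of $(\mathbb F^\ell)^{\otimes m}$.

**Lemma 1.** For each grouping, a message $W$ can be linearly encoded into blocks $W[\mathbf e]$, $\mathbf e\in\mathbb Z_N^m$, each of $L/N^m$ bits, such that the following hold for every $j$ and every $u\in\mathcal G_j$.

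1. Given $Z_u$, two blocks with the same $j$-th index determine each other.
2. Given $Z_u$, any $N$ blocks with distinct $j$-th indices determine $W$.

*Proof:* Let $\sigma=N^{K_{\rm u}}$, so that $\ell=\sigma^{m-1}$. For each ordered pair $j\ne i$, let $S_{j,i}$ be a copy of $\mathbb F^\sigma$. We will choose invertible maps
$$\Phi_j:\mathbb F^\ell\to\bigotimes_{i\ne j}S_{j,i},\qquad T_i:\bigotimes_{j\ne i}S_{j,i}\to\mathbb F^\ell .$$
Cut $T_i$ into row blocks $T_i^0,\dots,T_i^{N-1}$ of $\ell/N$ rows each, and define
$$W[\mathbf e]\triangleq\Big(\bigotimes_iT_i^{e_i}\Big)\widetilde W,\qquad \widetilde W\triangleq\Big(\bigotimes_j\Phi_j\Big)W .$$

Fix $u\in\mathcal G_j$. With the cached symbols set to zero, $\widetilde W$ lies in $\big(\bigotimes_{l\ne j}S_{l,j}\big)\otimes\mathcal R_u$, where
$$\mathcal R_u\triangleq\Phi_j(\mathbb F^{\mathcal E_u})\otimes\bigotimes_{l,i\ne j,\ l\ne i}S_{l,i}.$$
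Hence $W[\mathbf e]=(T_j^{e_j}\otimes\Psi_{u,\mathbf e})\widetilde W$, where $\Psi_{u,\mathbf e}$ is the restriction of $\bigotimes_{i\ne j}T_i^{e_i}$ to $\mathcal R_u$. This map is square, since $\dim\mathcal R_u=q\ell^{m-1}=(\ell/N)^{m-1}$.

For a given $u$ and $\mathbf e$, it can be made invertible. Let $\Phi_j$ be a permutation that sends $\mathcal E_u$ onto the box $[\sigma/N]^{m-1}$. For $i\neq j$, let $T_i^{e_i}$ keep the coordinates whose $S_{j,i}$-index lies in $[\sigma/N]$. Then $\Psi_{u,\mathbf e}$ is a permutation matrix.

We can therefore choose the maps so that all $\Phi_j$, $T_i$ and $\Psi_{u,\mathbf e}$ are invertible. For user $u$, the block $W[\mathbf e]$ is then equivalent to $(T_j^{e_j}\otimes I)\widetilde W$. This gives both claims. ∎

*Private delivery:* Let $\boldsymbol\chi_k\in\{0,1\}^m$ indicate the groups that request $W_k$. Draw $\mathbf f_1,\mathbf f_2$ independently and uniformly from $\mathbb Z_N^m$. DB $n$ receives $(\mathbf f_1+n\boldsymbol\chi_1,\ \mathbf f_2+n\boldsymbol\chi_2)$. For $n<N$ it returns
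$$W_1[\mathbf f_1+n\boldsymbol\chi_1]+W_2[\mathbf f_2+n\boldsymbol\chi_2].$$
DB $N$ returns $W_1[\mathbf f_1]$ and $W_2[\mathbf f_2]$.

*Decodability:* Suppose $\theta_j=1$; the other case is symmetric. All blocks of $W_2$ that occur have the same $j$-th index. By Lemma 1, each user in $\mathcal G_j$ computes them from $W_2[\mathbf f_2]$. It is left with $N$ blocks of $W_1$ whose $j$-th indices are distinct, and so recovers $W_1$.

*Privacy:* Each query is uniform on $\mathbb Z_N^{2m}$.

*Performance:* The load is $(N+1)/N^m=q(1+1/N)$. Memory sharing with the point $(2,0)$ covers all $q\le N^{1-m}$.

### C. The scheme for Theorem 1

Let $m\ge K$, let $q=\beta/\alpha$ satisfy $Nq^{m-1}>1$, and put $\gamma=\alpha-\beta$. We first construct a non-private delivery of a special form, and then hide it at no cost.

Let $C$ be a $q\ell\times\ell$ Vandermonde matrix, so that any $q\ell$ of its columns are independent. For a vector-valued array $w$ on $[\ell]^r$, let $\mathsf O(w)$ be the array on $[q\ell]^r$ obtained by applying $C$ along every axis. For matrices $h(x)$, write $hw$ for the array $x\mapsto h(x)w(x)$. The map $\mathsf O$ commutes with every constant matrix $h$.

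**Lemma 2.** Let $\mathcal D$ be a set of $r\ge1$ group indices. There are matrices $h^0(x)$ and $h^1(x)$, $x\in[\ell]^{\mathcal D}$, of sizes $\beta\alpha^{r-1}\times\beta^r$ and $\gamma\alpha^{r-1}\times\beta^r$, with the following properties. Here $\mathsf L^\epsilon(w)\triangleq\mathsf O(h^\epsilon w)$.

1. The first $\beta^r$ rows of each $h^0(x)$ form an invertible matrix.
2. For $j\in\mathcal D$ and $u\in\mathcal G_j$, $\mathsf L^0$ is injective on arrays supported on $\{x:x_j\in\mathcal E_u\}$.
3. The pair $(\mathsf L^0,\mathsf L^1)$ is injective.

*Proof:* It suffices to meet the conditions one at a time, and the first is immediate. For $i\in[\ell]$, let $z(i)$ embed $\mathbb F^\beta$ into the coordinates $i,\dots,i+\beta-1\pmod\alpha$ of $\mathbb F^\alpha$. Each coordinate is used by exactly $q\ell$ values of $i$. Hence $w\mapsto\mathsf O(zw)$ is injective on one-dimensional arrays.

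A tensor product of injective maps is injective. So $[h^0;h^1]=\bigotimes_{j\in\mathcal D}z(x_j)$ gives condition 3. For a user $u\in\mathcal G_j$, the choice $h^0=I_\beta\otimes\bigotimes_{i\in\mathcal D\setminus\{j\}}z(x_i)$ gives condition 2, because $C$ is injective on $\mathbb F^{\mathcal E_u}$. ∎

Fix a large integer $\lambda$, and let $\mathcal B$ be the set of $\mathbf b\in\mathbb Z_{\ge0}^K$ with coordinate sum $\lambda$. Define
$$\kappa\triangleq\frac{1}{|\mathcal B|}\binom{\lambda+2K-2}{K-1},\qquad P\triangleq|\mathcal B|\,\beta^{m+(K-1)\lambda}\gamma^\lambda,$$
$$d_s\triangleq\kappa\,q^{K-m-s+1}(1-q)^{s-1}P,\qquad s\in[K].$$
The $d_s$ are integers. Also $\kappa\ge1$, and $\kappa\to1$ as $\lambda\to\infty$.

**Lemma 3.** Let the messages $w_1,\dots,w_K$ have packets in $\mathbb F^P$. For every grouping and demand there are $d_{|\mathcal S|}\times P$ matrices $h_{\mathcal S,k}(x)$, for $k\in\mathcal S\subseteq[K]$, such that every user decodes from its cache and the signals
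$$\mathsf O\Big(\sum_{k\in\mathcal S}h_{\mathcal S,k}w_k\Big),\qquad\emptyset\ne\mathcal S\subseteq[K].\tag{1}$$
Moreover, the first $P$ rows of each $h_{\{k\},k}(x)$ form an invertible matrix.

*Proof:* *Signals.* Let $r_c$ be the number of groups that request message $c$, and let $\mathcal C=\{c:r_c\ge1\}$. Let $\mathbb U_e$ be a space of dimension $\gamma^e\beta^{\lambda-e}$. Identify the packet space $\mathbb F^P$ with
$$\bigoplus_{\mathbf b\in\mathcal B}\ \bigotimes_{c=1}^K\big(\mathbb F^{\beta^{r_c}}\otimes\mathbb U_{b_c}\big).$$
Every summand has dimension $P/|\mathcal B|$. The message $w_k$ becomes a family of tensors $w_{k,\mathbf b}$. The $c$-th factor of such a tensor consists of $\mathbb F^{\beta^{r_c}}\otimes\mathbb U_{b_c}$ together with the axes of the groups that request $c$.

For $c\in\mathcal C$, let $\mathsf L_c^0,\mathsf L_c^1$ be the maps of Lemma 2 for these groups, extended by the identity on $\mathbb U_{b_c}$. The entries of the output of $\mathsf L_c^\epsilon$ have dimension
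$$\alpha^{r_c-1}\gamma^{b_c+\epsilon}\beta^{\lambda+1-b_c-\epsilon}.$$
For fixed $c$, this depends only on $b_c+\epsilon$. We identify the entry spaces with equal $b_c+\epsilon$ in any fixed way.

For $\mathcal T\subseteq\mathcal C$, obtain $w_{k,\mathbf b}[\mathcal T]$ from $w_{k,\mathbf b}$ by applying $\mathsf L_c^1$ for $c\in\mathcal T$ and $\mathsf L_c^0$ for $c\in\mathcal C\setminus\mathcal T$. It lies in a space that depends only on $\mathbf b+\mathbf 1_{\mathcal T}$. For nonempty $\mathcal S\subseteq\mathcal C$ and $\mathbf b\in\mathbb Z^K$, we can therefore form
$$X_{\mathcal S,\mathbf b}\triangleq\sum_{k\in\mathcal S:\ \mathbf b+\mathbf 1_k\in\mathcal B}w_{k,\mathbf b+\mathbf 1_k}[\mathcal S\setminus\{k\}].$$
All nonempty sums of this kind are transmitted.

*Decoding.* Consider a user that requests message $c$. By Lemma 2(2), on the arrays that this user lacks we have $\mathsf L_c^1=\Psi_{b_c}\mathsf L_c^0$ for some linear map $\Psi_{b_c}$ acting on the $c$-th factor. Adding $\mathbf 1_k$ with $k\ne c$ does not change $b_c$. So, whenever $c\in\mathcal S$ and $\mathbf b+\mathbf 1_c\in\mathcal B$,
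$$X_{\mathcal S,\mathbf b}=w_{c,\mathbf b+\mathbf 1_c}[\mathcal S\setminus\{c\}]+\Psi_{b_c}X_{\mathcal S\setminus\{c\},\mathbf b}.$$
The last term is absent if $\mathcal S=\{c\}$ or $b_c=-1$. The user thus obtains $w_{c,\mathbf b}[\mathcal T]$ for all $\mathbf b\in\mathcal B$ and all $\mathcal T\subseteq\mathcal C\setminus\{c\}$. By Lemma 2(2) and (3), these form the image of $w_{c,\mathbf b}$ under a tensor product of injective maps. Hence the user decodes.

*Format.* Let $s=|\mathcal S|$. Each $X_{\mathcal S,\mathbf b}$ has the form (1), with coefficient matrices of
$$q^{|\mathcal C|-m-s+1}(1-q)^{s-1}P/|\mathcal B|$$
rows. The sum is nonempty only if $\mathbf b+\mathbf 1_{\mathcal S}$ is nonnegative with coordinate sum $\lambda+s-1$. This allows at most $\kappa|\mathcal B|$ values of $\mathbf b$. So the total number of rows for $\mathcal S$ is at most
$$\kappa\,q^{|\mathcal C|-m-s+1}(1-q)^{s-1}P=\sum_{\mathcal S'\subseteq[K]:\ \mathcal S'\cap\mathcal C=\mathcal S}d_{|\mathcal S'|}.$$
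Distribute these rows among the signals (1) indexed by such $\mathcal S'$, and set all unused coefficients to zero.

For $k\in\mathcal C$, Lemma 2(1) gives a fixed set of $P$ rows for $\mathcal S=\{k\}$ that is invertible at every $x$. Place these rows first in $h_{\{k\},k}$, which is possible because $d_1\ge P$. For $k\notin\mathcal C$, the signal indexed by $\{k\}$ is unused, and we take $h_{\{k\},k}=[I_P;0]$. ∎

*Private delivery:* Stack the matrices $h_{\mathcal S,k}(x)$ over all $\mathcal S\ni k$ in a fixed order, with $\mathcal S=\{k\}$ first. Write the result as $[\mathbf H_k'(x);\mathbf H_k''(x)]$, where $\mathbf H'_k(x)$ is the invertible $P\times P$ block. The total number of rows is
$$d=\sum_{s=1}^K\binom{K-1}{s-1}d_s=\kappa\,q^{1-m}P.$$
Since $Nq^{m-1}>1$, we have $d\le NP$ for large $\lambda$.

Let $\Lambda$ be the map that takes $K$ arrays with entries in $\mathbb F^d$ and, for each $\mathcal S$, adds the $\mathcal S$-blocks of the arrays $k\in\mathcal S$. It does not depend on the demand.

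Let the actual packets have $NP$ symbols. Draw independent uniform invertible $NP\times NP$ matrices $G_k(x)$, and split
$$G_k(x)W_k(x)=[w_k^1(x);\dots;w_k^N(x)]$$
into parts of length $P$. Let $\Pi$ keep the first $d-P$ entries of a vector of length $(N-1)P$. Define $d\times NP$ matrices $J_{n,k}(x)$ by
$$J_{n,k}W_k=\Big[\mathbf H_k'w_k^n\ ;\ \mathbf H_k''w_k^n+\Pi\,[\mathbf H'_kw_k^{n'}]_{n'\ne n}\Big].\tag{2}$$
DB $n$ receives all the matrices $J_{n,k}(x)$ and returns
$$\Lambda\big(\mathsf O(J_{n,1}W_1),\dots,\mathsf O(J_{n,K}W_K)\big).$$

*Decodability:* The answer of DB $n$ contains $\mathsf O(\mathbf H_k'w_k^n)$ for every $k$. Since $\mathsf O$ commutes with $\Pi$, the users can cancel the last term of (2) from all answers. For each $n$, they then hold the signals (1) for the messages $w_1^n,\dots,w_K^n$. The matrices $G_k(x)$ act within packets, so these messages have the placement of Section V-A. By Lemma 3, each user recovers all $N$ parts of its message.

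*Privacy:* The right side of (2) is a surjective linear function of $(w_k^1(x),\dots,w_k^N(x))$. Thus $J_{n,k}(x)$ is a matrix of rank $d$, determined by the demand, multiplied by $G_k(x)$. It is therefore uniform among the $d\times NP$ matrices of rank $d$. For fixed $n$, these matrices are independent over $(k,x)$. So the distribution of the query does not depend on $\boldsymbol\theta$.

*Performance:* The load is
$$\frac{N(q\ell)^m}{NP\ell^m}\sum_{s=1}^K\binom Ks d_s=\kappa\,\frac{q(1-q^K)}{1-q}=\kappa R_{\rm C}(M).$$
Now let $\lambda\to\infty$. Any $q\in[N^{-1/(m-1)},1)$ is a limit of larger rational values, which use less memory. For $q=1$, one DB sends the whole library. This proves the achievability in Theorem 1.

## VI. Conclusion

We studied cache-aided MuPIR with uncoded prefetching and public groups that form after prefetching. For a fixed number $m\ge K$ of groups, the coded caching load is achievable on a memory range that does not shrink with the number of users. For two messages, the same holds for the single-user load. With two messages and two groups, these ranges cover the whole trade-off.

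Two questions remain open for $m\ge3$. The first is the optimal load outside these ranges. The second is whether nonlinear schemes can beat the threshold of Theorem 2. Our proof uses linearity in (12), which is false for general functions: the AND and the OR of two uniform bits are independent given either bit, but they are not independent.

## Appendix A: Converse of Theorem 1

### 1) Symmetric placements

Run independent copies of a scheme on disjoint parts of the messages, one copy for each relabeling of the users and of the messages. This preserves the memory size, privacy and linearity, and it does not increase the load. We may therefore assume that user $u$ lacks the same set of positions $E_u\subseteq[L]$ in every message, and that the sizes of all intersections of these sets are invariant under permutations of the users.

Put $\mu(E)=|E|/L$. Let $a_i$ be the measure of an intersection of $i$ of the sets $E_u$, and let $a\triangleq a_1\ge q$. Let $\rho$ be the fraction of users that lack a uniformly random position. Then $\mathbb E\rho=a$. Comparing sampling with and without replacement gives
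$$|a_i-\mathbb E\rho^i|\le\binom i2\Big/K_{\rm u}.\tag{3}$$

For a set $\mathcal A$ of users, let $V_{\mathcal A}=\bigcup_{u\in\mathcal A}E_u$. If $\mathcal A$ and $\mathcal A'$ are disjoint and nonempty, then
$$\mu(V_{\mathcal A}\setminus V_{\mathcal A'})\le\frac{|\mathcal A|}{|\mathcal A|+|\mathcal A'|}.\tag{4}$$
To see this, take a position and fix one user of $\mathcal A\cup\mathcal A'$ that lacks it. After a random permutation of these users, the position is counted on the left only if that user falls in $\mathcal A$.

### 2) Basic bounds

Fix a grouping. Write $Q=Q_{1:N}$, and let $W_1[E]$ denote the bits of $W_1$ at the positions in $E$. Under demand $\boldsymbol\theta$, define
$$\phi^{\boldsymbol\theta}(E)\triangleq\tfrac1LH(A_{1:N}\mid Q,W_{2:K},W_1[E^c]),$$
$$\phi_n(E)\triangleq\tfrac1LH(A_n\mid Q,W_{2:K},W_1[E^c]).$$
In the second definition, $Q$ can be replaced by $Q_n$. By privacy, $\phi_n$ therefore does not depend on $\boldsymbol\theta$.

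For $E'\subseteq E$,
$$\phi^{\boldsymbol\theta}(E)-\phi^{\boldsymbol\theta}(E')=\tfrac1LI(A_{1:N};W_1[E\setminus E']\mid Q,W_{2:K},W_1[E^c]),$$
and the same identity holds for $\phi_n$ with $A_n$. Hence
$$0\le\phi_n(E)-\phi_n(E')\le\phi^{\boldsymbol\theta}(E)-\phi^{\boldsymbol\theta}(E')\le\mu(E\setminus E').\tag{5}$$
The message bits are independent, so the increment of $\phi^{\boldsymbol\theta}$ due to one position decreases as $E$ grows. Thus $\phi^{\boldsymbol\theta}$ is submodular.

If user $v$ requests $W_1$, decodability gives $\phi^{\boldsymbol\theta}(E)=\mu(E)$ for all $E\subseteq E_v$. Every user requests $W_1$ under some demand, so
$$\sum_n\phi_n(E_v)\ge a\qquad\text{for every user }v.\tag{6}$$

Suppose users $u_2,\dots,u_K$ request $W_2,\dots,W_K$, respectively. As in [5], start from $LR\ge H(A_{1:N}\mid Q)$ and condition in turn on $Z_{u_2},W_2,Z_{u_3},W_3,\dots$. The message $W_k$ is decodable when it is reached, and $a_{k-1}L$ of its bits are still unknown. Therefore
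$$R\ge a_1+\cdots+a_{K-1}+\phi^{\boldsymbol\theta}(E_{u_2}\cap\cdots\cap E_{u_K}).\tag{7}$$
If another user requests $W_1$, the last term is at least $a_K$. So $R\ge a_1+\cdots+a_K$ whenever $m,K_{\rm u}\ge K$. By (3) and Jensen's inequality, $R^\star(M)\ge R_{\rm C}(M)$.

For $K=2$, (5) and (7) give $R\ge a+\phi_n(E_u)$ for all $n$ and $u$. With (6), this recovers the single-user bound
$$R\ge a(1+1/N)\ge R_{\rm SU}(M).\tag{8}$$
Also, $a_2=(K_{\rm u}\mathbb E\rho^2-a)/(K_{\rm u}-1)\ge a^2-a(1-a)/(K_{\rm u}-1)$. Hence, for $K_{\rm u}\ge2$,
$$R\ge q+q^2-\frac1{4(K_{\rm u}-1)}.\tag{9}$$

### 3) The threshold

Let $m\ge K$ and $\Delta\triangleq R-\sum_{i=1}^Ka_i$. Fix an integer $g$, and take a grouping in which every group has at least $g$ users. In each $\mathcal G_j$, choose a user $v_j$ and a set of $g$ users, and let $V_j$ be the union of the sets $E_u$ of these $g$ users. For $2\le i\le m+1$, put
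$$F_i\triangleq E_{v_1}\cap\cdots\cap E_{v_{i-1}}.$$

Fix $i\in\{2,\dots,m\}$. Choose a demand in which only group $i$ requests $W_1$ and every other message is requested. Define
$$\xi(E)\triangleq\phi^{\boldsymbol\theta}(E)-\phi^{\boldsymbol\theta}(E\cap E_{v_i})=\phi^{\boldsymbol\theta}(E)-\mu(E\cap E_{v_i}).$$
This function is nonnegative and submodular. Hence both $\xi(E\cup E')$ and $\xi(E\cap E')$ are at most $\xi(E)+\xi(E')$.

By (7), $\xi\le\Delta$ on every set of the form appearing there. Choose one user $u_j\in\mathcal G_j$ for each $j\ne i$. The set $\bigcap_{j\ne i}E_{u_j}$ is an intersection of at most $m$ sets of that form, so $\xi\le m\Delta$ on it.

The set $F_i'\triangleq F_i\cap V_{i+1}\cap\cdots\cap V_m$ is a union of at most $g^m$ such intersections. By (4), $\mu(F_i\setminus F_i')\le m/g$. Applying (5) twice gives
$$\phi_n(F_i)-\phi_n(F_{i+1})\le\xi(F_i)\le\xi(F_i')+\frac mg\le mg^m\Delta+\frac mg .$$
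The left side does not depend on the demand, so we may sum over $i=2,\dots,m$. Since $F_2=E_{v_1}$ and $\phi_n(F_{m+1})\le a_m$, averaging over $n$ and using (6) yields
$$\frac aN\le a_m+m^2\Big(g^m\Delta+\frac1g\Big).\tag{10}$$

Now suppose $R^\star(M)=R_{\rm C}(M)$ with $q>0$. Take schemes with $K_{\rm u}\to\infty$ and $R\le R_{\rm C}(M)+o(1)$. Since $\mathbb E\rho\ge q$, we have $\mathbb E\rho^i\ge q^i$ and $\mathbb E\rho^2\ge q^2+\mathbb E(\rho-q)^2$. Together with (3) and $R\ge\sum_{i\le K}a_i$, this forces $\mathbb E(\rho-q)^2\to0$. Thus $a_i\to q^i$ for every fixed $i$, and $\Delta\to0$.

In (10), let $K_{\rm u}\to\infty$ and then $g\to\infty$. We obtain $q/N\le q^m$, which is the condition $M\le K(1-N^{-1/(m-1)})$. ∎

## Appendix B: Converse of Theorem 2

Consider a linear scheme with $K=2$, symmetrized as in Appendix A. Let $\delta\triangleq R-a(1+1/N)$, which is nonnegative by (8). Fix $g\ge1$, take $K_{\rm u}=1+g+\cdots+g^{m-1}$, and use a grouping with $|\mathcal G_j|=g^{j-1}$. Write $V_j=V_{\mathcal G_j}$.

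Let $B_n\subseteq\mathbb F_2^L$ be the row space of the coefficients of $W_1$ in $A_n$. It is a function of $Q_n$. For a subspace $Y\subseteq\mathbb F_2^L$, let ${\rm rk}(Y,E)$ be the dimension of its restriction to the coordinates in $E$, divided by $L$. Then
$$\phi_n(E)=\mathbb E\,{\rm rk}(B_n,E),\qquad\phi^{\boldsymbol\theta}(E)=\mathbb E\,{\rm rk}\Big(\sum_nB_n,E\Big).$$
Let $\boldsymbol\theta^{(j)}$ be the demand in which only group $j$ requests $W_1$. By (7),
$$\phi^{\boldsymbol\theta^{(j)}}(E_u)\le a/N+\delta\qquad\text{for }u\notin\mathcal G_j .\tag{11}$$
By (5), it follows that $\phi_n(E_u)\le a/N+\delta$ for every $u$ and $n$.

*A sequence of random subspaces.* In step $j\in[m]$, draw fresh queries $Q_{1:N}$ for the demand $\boldsymbol\theta^{(j)}$. We define subspaces $Y_{j,n}\supseteq B_n$ and put $Y_j=\sum_nY_{j,n}$.

For $j=1$, take $Y_{1,n}=B_n$. For $j\ge2$, consider the conditional distribution of $Y_{j-1}$ given the $n$-th query of step $j-1$, and draw $Y_{j,n}$ from it at the new value of $Q_n$. By privacy, the old and new queries have the same distribution. Hence $Y_{j,n}$ is distributed as $Y_{j-1}$, and it contains $B_n$.

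We will show that the $N$ subspaces $Y_{j,n}$ are nearly independent, so that each step multiplies the dimension by about $N$.

*Restriction to one user.* Let $c_j=N+\cdots+N^j$. We claim that
$$\sum_n\mathbb E\,{\rm rk}(Y_{j,n},E_u)\le a+c_j\delta\qquad\text{for }u\in\mathcal G_j\cup\cdots\cup\mathcal G_m .$$
For $j=1$, this follows from $\phi_n(E_u)\le a/N+\delta$. Assume it for $j$, and let $u\in\mathcal G_i$ with $i>j$. Since $Y_{j,n}\supseteq B_n$,
$${\rm rk}(Y_j,E_u)\le{\rm rk}\Big(\sum_nB_n,E_u\Big)+\sum_n\big[{\rm rk}(Y_{j,n},E_u)-{\rm rk}(B_n,E_u)\big].$$
By (11), (6) and the induction hypothesis, the expectation of the right side is at most $a/N+(1+c_j)\delta$. Multiplying by $N$ proves the claim for $j+1$.

*Restriction to a group.* For fixed $j$, let
$$\tau(E)\triangleq\sum_n{\rm rk}(Y_{j,n},E)-{\rm rk}(Y_j,E).$$
This is the normalized dimension of the space of tuples $(y_1,\dots,y_N)$ with $y_n\in Y_{j,n}|_E$ and $\sum_ny_n=0$. Such a tuple on $E\cup E'$ is determined by its restrictions to $E$ and to $E'$. Therefore
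$$\tau(E\cup E')\le\tau(E)+\tau(E').\tag{12}$$
For $v\in\mathcal G_j$, decodability gives ${\rm rk}(Y_j,E_v)=a$. The claim then gives $\mathbb E\tau(E_v)\le c_j\delta$, and (12) gives $\mathbb E\tau(V_j)\le g^{j-1}c_j\delta$.

*Growth of the dimension.* Put $t_j=\mathbb E\,{\rm rk}(Y_j,V_j)$, so that $t_1=a$ and $t_m\le1$. By (4), $\mu(V_{j-1}\setminus V_j)\le1/(g+1)$. Hence, for $j\ge2$,
$$t_j\ge N\,\mathbb E\,{\rm rk}(Y_{j-1},V_j)-g^{j-1}c_j\delta\ge N\Big(t_{j-1}-\frac1{g+1}\Big)-g^{j-1}c_j\delta .$$
Iterating and dividing by $N^{m-1}$ gives
$$q\le a\le N^{1-m}+\frac2{g+1}+c\,\delta,$$
where $c>0$ depends only on $g$, $m$ and $N$.

If $q>N^{1-m}$, choose $g$ with $2/(g+1)<q-N^{1-m}$. For the corresponding $K_{\rm u}$, every linear scheme has $\delta$ at least a fixed positive constant, and $R\ge R_{\rm SU}(M)+\delta$. Thus $R^{\rm lin}(M)\ge R^{\rm lin}_{K_{\rm u}}(M)>R_{\rm SU}(M)$. ∎
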